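# Iteratively reweighted kernel machines learn by compression, with or without sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iteratively reweighted kernel machines (IRKM) are known to learn polynomials of few variables, with a sample size governed by leap complexity. We ask what they learn when the target is not sparse, and whether better weights exist than the ones they find. On the hypercube, we answer both questions at the level of exponents. For every bounded function and every polynomial of bounded degree, we identify the monomials learned at each iteration, with matching upper and lower bounds. We then show that choosing weights is a source coding problem, solved by the influences of the target. IRKM matches the best possible weights on the low-degree part of every bounded monotone function. On a general polynomial of degree $\ell$, it collects at least a $1/\ell$ share of the best possible saving in the sample exponent, and this share is sharp.

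## 1 Introduction

A kernel machine does not adapt to its target. In high dimensions, an inner product kernel trained on $d^\kappa$ points fits the components of degree below $\kappa$ and nothing else [9, 11]. One remedy is to let the fitted predictor choose the kernel for the next fit [15]. The IRKM algorithm of Zhu, Davis, Drusvyatskiy and Fazel [20] does so by reweighting the coordinates. Each weight averages two statistics: the mean squared partial derivative of the predictor, and the derivative norm (DN) estimator. These authors show that IRKM learns a sparse polynomial of leap complexity $k$ from $d^{k-1+\delta}$ samples.

Their analysis divides the coordinates into a few relevant ones and the rest. For degree $\ell$, it allows fewer than $d^{\delta/(\ell+1)}$ relevant coordinates. The algorithm itself makes no such division, and neither do most targets. A halfspace with decaying coefficients, for example, depends on every coordinate to a different extent. For such a target it is unclear what should replace the leap, or what the right weights are.

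> We determine what IRKM learns without any sparsity assumption, and how far its weights can be from the best ones. The property it exploits is compressibility of the Fourier spectrum.

### 1.1 Summary of results

Let $f=\sum_S b_S\phi_S$ be a function on $\{\pm1\}^d$, where $\phi_S(x)=\prod_{r\in S}x_r$. Normalize the weights to a probability vector $\pi$ and write $\pi^S=\prod_{r\in S}\pi_r$. Roughly speaking, the weighted kernel fits $\phi_S$ from $n=d^\kappa$ samples when $n\pi^S\gg1$, that is, when
$$\sum_{r\in S}\log_d(1/\pi_r)<\kappa .$$
The left side is the *effective degree* of [20]. It is also a code length. The coordinates are letters, the monomials are words, and the normalization $\sum_r\pi_r=1$ is Kraft's inequality. A reweighted kernel machine learns the words that have short encodings.

#### 1.1.1 Hierarchical learning without sparsity

IRKM builds its code from the words it has already found. The following rule describes the process, apart from a factor due to the safeguard parameter. Give coordinate $r$ the weight $q_r$, equal to $1/d$ plus the Fourier mass of the known monomials containing $x_r$. Call a family $\mathcal S$ of monomials that share a variable $x_r$ a *star*. In each round, add every star that satisfies
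$$n\,\big(q_r+\text{mass of }\mathcal S\big)\,q^{S\setminus r}\ge1\qquad\text{for all }S\in\mathcal S .$$
Thus one letter of each word is charged its future code length, and the others their present one.

**Theorem 1 (Informal).** *Up to a factor $d^\epsilon$ in the sample size and a constant factor in $T$, the predictor at iteration $T$ is the projection of $f$ onto the monomials reached in $T$ rounds.*

For a fixed function of finitely many variables, the rule reduces to leap complexity. As a running example, let $z_1,\dots,z_4$ be normalized sums over disjoint blocks of about $d^s$ coordinates. The table lists the exponent of $d$ in the sample size. The last two columns are sharp for all $s\in[0,1]$.

| Target | Uniform weights | Bound of [20], for $s<1/5$ | IRKM | Best weights |
|---|---|---|---|---|
| $z_1+z_2+z_1z_2z_3+z_1z_2z_3z_4$ | $4$ | $5s$ | $4s$ | $4s$ |
| $z_1z_2+z_1z_2z_3z_4$ | $4$ | $1+5s$ | $1+3s$ | $4s$ |
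| $z_1z_2z_3z_4$ | $4$ | $3+5s$ | $3+s$ | $4s$ |

#### 1.1.2 Optimal weights

Draw a word $S$ with probability proportional to $b_S^2$. The frequency of the letter $r$ is then proportional to the influence $\sum_{S\ni r}b_S^2$. Weighting by influences is therefore Shannon coding.

**Theorem 2 (Informal).** *For polynomials of bounded degree, weighting by influences gives the best sample exponent. This holds even against weights chosen with knowledge of the target and the data.*

The table shows that IRKM need not find these weights. The next result bounds the loss.

**Theorem 3 (Informal).** *On the low-degree part of every bounded monotone function, IRKM matches the best weights. For every polynomial of degree $\ell$, if some weights lower the exponent from $\ell$ to $\ell-\theta$, then IRKM lowers it to at most $\ell-\theta/\ell$. The fraction $1/\ell$ cannot be improved.*

### 1.2 Further related works

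**Kernel regression with anisotropic inputs.** Anisotropy lowers the effective dimension of a kernel method [8]. Spectra and sharp risk formulas for power-law covariances appear in [16, 19], and general deterministic equivalents in [12]. In these works the anisotropy is given in advance. Proposition 11 below is a coarse result of the same kind, in the form needed for learned weights.

**Feature learning with kernel machines.** The closest work is [20], from which we take the algorithm and the effective degree. Leap complexity comes from [1]. The sequel [21] recovers the subspace of a multi-index model from one fit, and leaves the error of the next fit as a conjecture. The paper [5] follows the trajectory of linear recursive feature machines. Other ways of learning coordinate weights are studied in [7, 17]. We know of no earlier description of the IRKM trajectory for general targets.

**Coding and Boolean analysis.** The proof of Theorem 2 adapts the competitive optimality argument for the Shannon code [6]. The fact that the linear coefficients of a monotone function control its low-degree spectrum is classical [2], and is used for learning in [14].

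### 1.3 Outline

Sections 2 and 3 contain notation and preliminaries. Section 4 states the results, and Section 5 outlines the main proof. Complete proofs are in the appendices.

## 2 Notation

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, the operator norm of a matrix, or the $L_2$ norm of a function under the uniform measure. For a family $\mathcal F$ of subsets of $[d]$, set $f_{\mathcal F}=\sum_{S\in\mathcal F}b_S\phi_S$. The parts of $f$ of degree at most $\ell$ and above $\ell$ are $f_{\le\ell}$ and $f_{>\ell}$. The vector of values of $h$ on the sample is $h(X)$. The relations $\lesssim$ and $\asymp$ hide constants independent of $d$, and $d$ is always large.

An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $d$. We write $Y\prec Z$ if, for each $\epsilon>0$, we have $Y\le d^\epsilon Z$ w.o.p. The failure probabilities are uniform over the coordinate, weight vector and star under consideration.

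## 3 Preliminaries on the hypercube

Hypercontractivity [13, Chapter 9] states that
$$\|h\|_{L_p}\le(p-1)^{k/2}\|h\|\quad(\deg h\le k,\ p\ge2),\qquad \|h_{\le k}\|\le(p-1)^{-k/2}\|h\|_{L_p}\quad(1<p\le2).\tag{1}$$
By Minkowski's inequality, the first estimate extends to vector-valued $h$. In particular, $\|h(x)\|^2\prec\mathbb E\|h(x)\|^2$ when the degree is bounded.

For a probability vector $\pi$ we use the kernel $K_\pi(x,z)=g(\sum_r\pi_rx_rz_r)$. This is the kernel $K_w$ of [20] with $w=d\pi$.

**Assumption 1 (Kernel).** The Taylor series of $g$ at zero has positive coefficients and represents $g$ on a disc of radius greater than one.

The Gaussian kernel on the hypercube is an example.

**Lemma 4 (Spectrum).** *We have $K_\pi(x,z)=\sum_S\mu_S\phi_S(x)\phi_S(z)$, where for every $U\subseteq[d]$,*
$$g^{(|U|)}(0)\,\pi^U\le\mu_U\le\sum_{S\supseteq U}\mu_S\le g^{(|U|)}(1)\,\pi^U.\tag{2}$$
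*Let $\mu''_S$ be the coefficients obtained when $g$ is replaced by $g''$. The kernel $M_r=\pi_r\,\partial K_\pi/\partial\pi_r$ has coefficients $\mu_S\mathbf 1\{r\in S\}+\nu_{r,S}$, where $0\le\nu_{r,S}\le\pi_r^2\mu_S''$.*

*Proof.* The multinomial theorem gives $\mu_S=\sum_{\mathbf k}g^{(|\mathbf k|)}(0)\pi^{\mathbf k}/\mathbf k!$, summed over the multi-indices whose set of odd entries is $S$. The term $\mathbf k=\mathbf 1_U$ gives the lower bound. For the upper bound, write $\mathbf k=\mathbf 1_U+\mathbf k'$ and use $\mathbf k!\ge\mathbf k'!$. Passing to $M_r$ multiplies each term by $k_r$, and $0\le k_r-\mathbf 1\{k_r\text{ odd}\}\le k_r(k_r-1)$. ∎

The RKHS norm of $h=\sum_Sh_S\phi_S$ is given by $\|h\|_\pi^2=\sum_Sh_S^2/\mu_S$.

## 4 Main results

The inputs $x^{(i)}$ are independent and uniform on $\{\pm1\}^d$. The labels are $y_i=f(x^{(i)})+\varepsilon_i$, with independent centered Gaussian noise of bounded variance, possibly zero. The target may depend on $d$.

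**Assumption 2 (Target).** We have $\|f\|\le1$, and $\sup_d\|f\|_{L_p}<\infty$ for each $p<\infty$.

This covers all functions with values in $[-1,1]$ and, by (1), all normalized polynomials of bounded degree.

**Assumption 3 (Parameters).** We have $n=\lceil d^\kappa\rceil$ for a fixed non-integer $\kappa>0$. The ridge $\lambda>0$ and the mixing parameter $\alpha\in(0,1)$ are fixed. The safeguard is $\epsilon_{\rm s}=d^{\gamma-1}$ for a fixed $\gamma\in(0,1)$.

This range contains the safeguards of [20, Theorem 9]. The three assumptions are in force from now on.

**Algorithm 1 (IRKM [20]).** Start from the uniform vector $\pi^{(1)}$. For $t=1,\dots,T$, with $\pi=\pi^{(t)}$:

1. Draw $n$ fresh samples. Set $K=K_\pi(X,X)$, $\beta=(K+\lambda I)^{-1}y$ and $\hat f_t=K_\pi(\cdot,X)\beta$.
2. Compute the gradient weights $u_r=\frac1n\sum_i(\partial_r\hat f_t(x^{(i)}))^2$ and the DN weights $v_r=\frac1n\beta^\top M_r(X,X)\beta$.
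3. Update
$$\pi_r^{(t+1)}=(1-\alpha)\frac{\epsilon_{\rm s}+u_r}{\sum_k(\epsilon_{\rm s}+u_k)}+\alpha\,\frac{\epsilon_{\rm s}+v_r}{\sum_k(\epsilon_{\rm s}+v_k)}.$$

### 4.1 The learned component

Define the discounted mass $\omega(S)=d^{-\gamma}b_S^2$, and extend it additively to families.

**Definition 1 (Reachable monomials).** A *star centered at $r$* is a nonempty family $\mathcal S$ of sets containing $r$. It is *affordable* with budget $N$ at $q\in\mathbb R_+^d$ if
$$N\,\big(q_r+\omega(\mathcal S)\big)\,q^{S\setminus r}\ge1\qquad\text{for all }S\in\mathcal S.$$
Set $\mathcal F_0(N)=\{\emptyset\}$. Given $\mathcal F_j(N)$, define
$$q_r^{(j)}=\frac1d+\omega\big(\{S\in\mathcal F_j(N):r\in S\}\big).$$
Let $\mathcal F_{j+1}(N)$ consist of $\emptyset$ and the members of all stars affordable at $q^{(j)}$.

By induction, these families increase with $j$ and with $N$. The following theorem is proved in Appendix A.1.

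**Theorem 5 (Learning the reachable component).** *Fix $\epsilon>0$ and set $k_\epsilon=\lceil4/\epsilon\rceil+1$. Let $T\ge1$ be bounded by a fixed power of $d$, and define*
$$\mathcal F^-=\mathcal F_{\lfloor(T-1)/k_\epsilon\rfloor}(nd^{-\epsilon}),\qquad\mathcal F^+=\mathcal F_T(nd^{\epsilon}).$$
*There are random numbers $\zeta_S\in[0,1]$, equal to one on $\mathcal F^-$ and to zero outside $\mathcal F^+$, such that $\|\hat f_T-\sum_S\zeta_Sb_S\phi_S\|=o_{\mathbb P}(1)$. In particular,*
$$\|f-f_{\mathcal F^+}\|^2-o_{\mathbb P}(1)\le\|f-\hat f_T\|^2\le\|f-f_{\mathcal F^-}\|^2+o_{\mathbb P}(1).$$

The rule can be solved explicitly for block models. Let $V_1,\dots,V_k$ be disjoint blocks with $|V_i|\asymp d^{s_i}$, where $s_i\in[0,1]$. Put $z_i=|V_i|^{-1/2}\sum_{r\in V_i}x_r$ and $\bar s_i=\min\{1,s_i+\gamma\}$. For $J,U\subseteq[k]$, define
$$\operatorname{cost}(J\mid U)=\sum_{i\in J\cap U}\bar s_i+\Big(|J\setminus U|-1+\min_{i\in J\setminus U}\bar s_i\Big),$$
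where the bracket is zero if $J\subseteq U$.

**Corollary 6 (Sharp sample exponent).** *Let $f=\sum_Jh_J\prod_{i\in J}z_i$ be nonconstant, with fixed coefficients. Define*
$$\kappa^\star=\min\ \max_a\ \operatorname{cost}(J_a\mid J_1\cup\dots\cup J_{a-1}),$$
*where the minimum runs over the orderings $J_1,J_2,\dots$ of the nonzero terms. Let $T$ be polynomially bounded.*

1. *If $\kappa>\kappa^\star$ and $T$ exceeds a constant, then $\|f-\hat f_T\|=o_{\mathbb P}(1)$.*
2. *If $\kappa<\kappa^\star$, then $\|f-\hat f_T\|^2\ge\min_{h_J\ne0}h_J^2-o_{\mathbb P}(1)$.*

When all $s_i$ equal $s$ and $\gamma\downarrow0$, the cost becomes
$$s\,|J|+(1-s)\,(|J\setminus U|-1)_+.$$
Hence $\kappa^\star$ moves from the leap minus one at $s=0$ to the degree at $s=1$. This gives the IRKM column of the table.

Theorem 5 also counts iterations. Take $\kappa<1$, $P=\lceil d^s\rceil$ with $0<s<1$, and the leap-one function
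$$f=P^{-1/2}(x_1+x_1x_2+x_2x_3+\dots+x_{P-1}x_P).$$
With a budget below $d$, no pair of two new coordinates is affordable, so each round adds at most one term. The error is therefore $1-o_{\mathbb P}(1)$ whenever $T=o(P)$. On the other hand, $O(P)$ iterations suffice if $2(s+\gamma)<\kappa$. Thus for $s>0$, the constant horizon in [20, Theorem 9] requires an additional bound on the depth of the staircase.

### 4.2 Comparison with the best weights

Our benchmark is
$$\operatorname{Opt}(N)=\inf\big\{\|f-h\|^2:\ \pi\text{ is a probability vector and }\|h\|_\pi^2\le N\big\}.$$
Whatever the weights, a ridge predictor has squared RKHS norm $\beta^\top K\beta\le\|y\|^2/(4\lambda)$. With probability tending to one, this is at most $C_0n$ for a constant $C_0$. Hence no choice of weights, however it depends on $f$ and the data, gives an error below $\operatorname{Opt}(C_0n)$.

Fix an integer $\ell\ge1$ and define
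$$I_r=\sum_{S\ni r,\,|S|\le\ell}b_S^2,\qquad q_r^\star=\frac1d+I_r,\qquad\operatorname{Tail}(N)=\sum_{|S|\le\ell,\ N(q^\star)^S<1}b_S^2.$$

**Theorem 7 (Optimality of influence weights).** *There is a constant $C=C(g,\ell)$ such that for all $N>0$ and $L\ge1$,*
$$\operatorname{Opt}(CN)\le\operatorname{Tail}(N)+\|f_{>\ell}\|^2,\qquad\operatorname{Opt}(N)\ge\operatorname{Tail}(L^{\ell+2}N)-C/L.$$
*The first bound is achieved with the weights $\pi^\star\propto q^\star$.*

The proof is in Appendix A.3. A kernel machine that is told $\pi^\star$ nearly attains this bound. Indeed, by Proposition 11, the weights $(1-d^{-\gamma})/d+d^{-\gamma}\pi^\star_r$ give error at most $\operatorname{Tail}(nd^{-2\ell\gamma})+\|f_{>\ell}\|^2+o_{\mathbb P}(1)$. The next theorem, proved in Appendix A.4, concerns the weights that IRKM finds by itself.

**Theorem 8 (IRKM against the best weights).** *Fix $\epsilon>0$ and suppose $\gamma\le\epsilon/(4\ell)$. There is a constant $T_0$ such that, for every polynomially bounded $T\ge T_0$, the estimate*
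$$\|f-\hat f_T\|^2\le\operatorname{Opt}(N)+\|f_{>\ell}\|^2+o_{\mathbb P}(1)$$
*holds in each of the following cases.*

*(a) We have $N=nd^{-\epsilon}$ and, uniformly in $r$,*
$$I_r\le d^{o(1)}\big(1/d+b_{\{r\}}^2\big).\tag{3}$$
*Condition (3) holds whenever $f$ takes values in $[-1,1]$ and is monotone in each coordinate.*

*(b) The target is arbitrary, $N\ge1$, and $n\ge d^{\ell-1+\epsilon}N^{1/\ell}$.*

Part (b) is sharp. For $f=z_1\cdots z_\ell$ with blocks of size $\asymp d^s$, we have $\operatorname{Opt}(Cd^{s\ell})=0$. Yet by Corollary 6, IRKM fails for every $\kappa<\ell-1+s$.

Part (a) applies to every halfspace, and there $\|f_{>\ell}\|^2\lesssim\ell^{-1/2}$ by Peres's theorem [13, Section 5.5]. For a target with no sparse approximation, take a unit vector $a$ with $a_r^2\propto1/r$, and set
$$f=\sum_{k=1}^\ell c_k\sqrt{k!}\sum_{|S|=k}a^S\phi_S,\qquad c_1\ne0.$$
Here $I_r\asymp a_r^2$, so (3) holds. Under the distribution $(a_r^2)$, the variable $\log_dr$ is asymptotically uniform on $[0,1]$, and $k$ independent draws are distinct with probability tending to one. Letting $d\to\infty$ and then $\gamma\downarrow0$, both IRKM and the best weights have error
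$$\sum_kc_k^2\,\mathbb P(U_1+\dots+U_k>\kappa),$$
with $U_i$ independent and uniform on $[0,1]$. Uniform weights give the staircase curve $\sum_{k>\kappa}c_k^2$.

## 5 Proof outline of Theorem 5

For a general target, the weights live on many scales and the kernel need not have a spectral gap. We therefore split the kernel according to a single coordinate, rather than by degree.

Call a probability vector $\pi$ *admissible* if
$$\min_r\pi_r\ge\frac1{2d}\qquad\text{and}\qquad\sum_r|\pi_r-1/d|\le d^{-\gamma/2}.$$
Set $m=\lceil(4\kappa+4)/\gamma\rceil$ and $\rho=\log^2d$. Admissible weights are at most $2d^{-\gamma/2}$, so (2) gives
$$\mu_S\asymp\mu_S''\asymp\pi^S\quad(|S|\le m),\qquad\mu_S,\mu_S''\lesssim(nd)^{-2}\quad(|S|>m).\tag{4}$$
The following three propositions concern one iteration from a fixed admissible $\pi$. They are proved in Appendix B.

### 5.1 The two estimators measure a deletion cost

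Fix $r$ and write $K=A+B$, where $B$ collects the terms with $r\in S$. Define
$$G=(A+\lambda I)^{-1},\qquad\Delta_r=\tfrac1n\,y^\top\big[G-(K+\lambda I)^{-1}\big]y.$$
Then $n\lambda\Delta_r$ is the increase in the optimal ridge objective when the predictor may not depend on $x_r$. Deletion costs of this kind underlie recursive feature elimination [10]. The sum of the two IRKM statistics turns out to measure this cost.

**Proposition 9.** *We have $\Delta_r\prec u_r+v_r\prec\Delta_r+\pi_r^2$.*

### 5.2 One-step progress

The matrix $G$ is independent of the $r$th column of the data, which makes $\Delta_r$ tractable.

**Proposition 10.** *The updated vector $\pi'$ is admissible w.o.p., and*
$$\pi_r'\prec\frac1d+d^{-\gamma}\pi_r+\sum_{S\ni r,\,|S|\le m}\omega(S)\min\{1,n\pi^S\}.\tag{5}$$
*Let $\mathcal S$ be a deterministic star centered at $r$, whose members have size at most $m$, with $\omega(\mathcal S)\ge1/n$. Then*
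$$\omega(\mathcal S)\min\big\{1,\,n\min_{S\in\mathcal S}\pi^S\big\}\prec\pi_r'.\tag{6}$$

Before a star is fitted, the left side of (6) is $\pi_r$ times the gain $n\,\omega(\mathcal S)\min_S\pi^{S\setminus r}$. If the gain is large, then $\pi_r$ grows geometrically until it reaches $\omega(\mathcal S)$. This is why the center of a star is charged its future weight.

### 5.3 From weights to predictions

**Proposition 11.** *There are numbers $\zeta_S\in[0,1]$, depending on $\pi$, with $\zeta_S\lesssim n\mu_S$ and $1-\zeta_S\lesssim\rho/(n\mu_S)$, such that*
$$\mathbb E\Big\|\hat f-\sum_S\zeta_Sb_S\phi_S\Big\|^2=o(1)$$
*uniformly over admissible $\pi$.*

## 6 Conclusion

Leap complexity is the sparse case of a rule that describes IRKM on general targets. The rule gives sharp sample exponents and iteration counts. It also separates two obstacles: a target may have no short code, or it may have one that IRKM cannot reach.

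The results require a positive ridge and a smooth kernel, which excludes the Laplace kernel. They resolve sample sizes only up to factors $d^\epsilon$. The lower bound in Theorem 5 is specific to fresh samples and to the safeguards of Assumption 3, whereas Theorem 7 constrains every way of choosing coordinate weights. We do not treat matrix weights.

# Appendix

## A Proofs of main results

### A.1 Proof of Theorem 5

Set $\tau=\min\{\gamma,\epsilon/(4m)\}$. Since the samples are fresh, Proposition 10 applies at each iteration conditionally on the past. We use it polynomially many times, always with deterministic stars. By a union bound, we may assume that all iterates are admissible, and that every use of (5) or (6) holds with the factor $d^{\tau/2}$.

**Step 1: upper bound on the weights.** Use Definition 1 with $N=nd^\epsilon$. We prove by induction that
$$\pi^{(t)}\le d^\tau q^{(t-1)}.\tag{7}$$
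This holds for $t=1$. Assume it at time $t$, and write $\pi=\pi^{(t)}$ and $q=q^{(t-1)}$. Then
$$n\pi^S\le d^{-\epsilon/2}Nq^S\qquad\text{for }|S|\le m.\tag{8}$$

Fix $r$. For $z>0$, let
$$\mathcal S_z=\{S\notin\mathcal F_t:\ r\in S,\ Nq^{S\setminus r}\ge z\}.$$
If this family is nonempty, it is not affordable at $q$, so $(q_r+\omega(\mathcal S_z))z<1$. Hence $\omega(\mathcal S_z)\le\min\{1,1/z\}$, and $\mathcal S_z$ is empty for $z\ge d$. Therefore
$$\sum_{S\ni r,\ S\notin\mathcal F_t}\omega(S)Nq^S=q_r\int_0^\infty\omega(\mathcal S_z)\,dz\le(1+\log d)\,q_r.$$
In (5), the term $1/d$ and the sets in $\mathcal F_t$ together contribute at most $q_r^{(t)}$. Also $d^{-\gamma}\pi_r\le q_r$. Thus
$$\pi_r^{(t+1)}\le d^{\tau/2}(3+\log d)\,q_r^{(t)}\le d^\tau q_r^{(t)},$$
which proves (7).

If $S\notin\mathcal F^+$, then the star $\{S\}$ is not affordable at $q^{(T-1)}$, so $N(q^{(T-1)})^S<1$. By (8) and (4), at time $T$ we have $n\mu_S\lesssim d^{-\epsilon/2}+d^{-2}$ for all such $S$.

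**Step 2: learned monomials are retained.** From now on use Definition 1 with $N=nd^{-\epsilon}$. Each of the $|S|$ factors multiplying $N$ in the affordability condition is at most $3d^{-\gamma}\le1$. Hence reachable sets have size at most $m$. A star affordable at $q^{(j-1)}$ lies in $\mathcal F_j$, so its mass is at most $q_r^{(j)}$. Consequently
$$N(q^{(j)})^S\ge1/2\qquad\text{for all nonempty }S\in\mathcal F_j.\tag{9}$$

Consider the following two properties of $\pi$:
$$(\mathrm W_j):\ \pi\ge d^{-\tau}q^{(j)},\qquad\qquad(\mathrm L_j):\ n\pi^S\ge d^{\epsilon/2}\ \text{ for all nonempty }S\in\mathcal F_j.$$
By (9), $(\mathrm W_j)$ implies $(\mathrm L_j)$.

We claim that $(\mathrm L_j)$ implies $(\mathrm W_j)$ at the next iteration. If $q_r^{(j)}\le2/d$, admissibility suffices. Otherwise, the star $\{S\in\mathcal F_j:r\in S\}$ has mass at least $q_r^{(j)}/2$. By (9), this is at least $1/(4N)\ge1/n$. Then (6) gives $\pi_r'\ge d^{-\tau/2}q_r^{(j)}/2$, which proves the claim. In particular, once $(\mathrm W_j)$ holds, it holds at all later iterations.

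**Step 3: one round takes at most $k_\epsilon$ iterations.** Suppose $(\mathrm W_j)$ holds from time $t_0$ on, and write $q=q^{(j)}$. Let $r$ be the center of some affordable star. The union $\mathcal S_r$ of all affordable stars centered at $r$ is itself affordable. Write $\omega_r$ for its mass. We claim that at time $t_0+k_\epsilon-1$,
$$\pi_r\ge d^{-\tau}\max\{q_r,\omega_r\}.\tag{10}$$

If $\omega_r\le q_r$, this follows from $(\mathrm W_j)$. Otherwise $2N\omega_rq^{S\setminus r}\ge1$ for all $S\in\mathcal S_r$. It follows that $\omega_r\ge1/n$. By $(\mathrm W_j)$, it also follows that $n\pi^S\ge d^{\epsilon/2}\pi_r/\omega_r$ on $\mathcal S_r$. At each time $t\ge t_0$, estimate (6) therefore yields
$$\pi_r^{(t+1)}\ge\min\{d^{-\tau}\omega_r,\ d^{\epsilon/4}\pi_r^{(t)}\}.$$
Iterating $\lceil4/\epsilon\rceil$ times from $\pi_r\ge1/(2d)$ proves (10).

Now (10), $(\mathrm W_j)$ and affordability give $n\pi^S\ge d^{\epsilon-m\tau}/2$ on each $\mathcal S_r$. Thus $(\mathrm L_{j+1})$ holds, and by Step 2, $(\mathrm W_{j+1})$ holds from time $t_0+k_\epsilon$ on. Since $(\mathrm W_0)$ holds at time one, $(\mathrm W_j)$ holds from time $1+jk_\epsilon$ on.

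**Step 4: conclusion.** At time $T$, we have $n\mu_S\gtrsim d^{\epsilon/2}$ for nonempty $S\in\mathcal F^-$, and $n\mu_\emptyset\gtrsim n$. Apply Proposition 11 conditionally on $\pi^{(T)}$. Its multipliers tend uniformly to one on $\mathcal F^-$. By Step 1, they tend uniformly to zero outside $\mathcal F^+$. Rounding them changes $\sum_S\zeta_Sb_S\phi_S$ by $o(1)$. ∎

### A.2 Proof of Corollary 6

Let $\mathcal O_J$ consist of the sets formed by choosing one element from each $V_i$ with $i\in J$. By symmetry, $\mathcal F_j(N)$ contains all of $\mathcal O_J$ or none of it. Let $U$ be the union of the included sets $J$ with $h_J\ne0$. For $r\in V_i$, we have $q_r^{(j)}\asymp d^{-\bar s_i}$ if $i\in U$, and $q_r^{(j)}=1/d$ otherwise.

Every star centered at $r\in V_i$ satisfies $q_r^{(j)}+\omega(\mathcal S)\lesssim d^{-\bar s_i}$. The star $\{S\in\mathcal O_J:r\in S\}$ attains this order when $i\in J$ and $h_J\ne0$.

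Let $N\asymp d^{\kappa'}$, where $\kappa'$ is not one of the finitely many costs. Optimizing over the center shows that a nonzero, nonconstant term $J$ lies in $\mathcal F_{j+1}(N)$ exactly when $\kappa'>\operatorname{cost}(J\mid U)$.

The cost is nonincreasing in $U$. Hence if $\kappa'>\kappa^\star$, all terms enter within a bounded number of rounds. Conversely, if all terms eventually enter, their order of entry shows that $\kappa'>\kappa^\star$. Apply Theorem 5 with a small $\epsilon$. ∎

### A.3 Proof of Theorem 7

Since $\sum_rq_r^\star\le1+\ell$, estimate (2) for $\pi^\star$ gives $\mu_S\gtrsim(q^\star)^S$ when $|S|\le\ell$. Let $h$ be the projection of $f$ onto the sets with $|S|\le\ell$ and $N(q^\star)^S\ge1$. Then $\|h\|_{\pi^\star}^2\le CN$, which proves the first bound.

Now take any $\pi$ and any $h$ with $\|h\|_\pi^2\le N$. Call $r$ *overweighted* if $\pi_r>Lq_r^\star$. The sets of size at most $\ell$ that contain an overweighted coordinate have Fourier mass at most
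$$\sum_{r\text{ overweighted}}I_r\le\sum_r\pi_r/L=1/L.$$
Let $\mathcal G$ consist of the remaining sets counted in $\operatorname{Tail}(L^{\ell+2}N)$. On $\mathcal G$, estimate (2) gives $\mu_S\lesssim L^\ell(q^\star)^S\le1/(L^2N)$. Hence $\|h_{\mathcal G}\|\lesssim1/L$, and
$$\|f-h\|^2\ge\|f_{\mathcal G}\|^2-2\|h_{\mathcal G}\|\ge\operatorname{Tail}(L^{\ell+2}N)-C/L.\qquad∎$$

### A.4 Proof of Theorem 8

Put $N'=nd^{-\epsilon/8}$. Theorem 7 gives $\operatorname{Tail}(Nd^{\epsilon/8})\le\operatorname{Opt}(N)+o(1)$. By Theorem 5, it therefore suffices to show that $\mathcal F_2(N')$ contains every nonempty $S$ with
$$|S|\le\ell\qquad\text{and}\qquad Nd^{\epsilon/8}(q^\star)^S\ge1.$$

**(a)** Let $\tilde q_r=1/d+d^{-\gamma}b_{\{r\}}^2\le1$. By (3) and the bound on $\gamma$, we have $\tilde q_r\ge d^{-\epsilon/(2\ell)}q_r^\star$. Hence $N'\tilde q^S\ge d^{\epsilon/4}$. In particular, $N'\tilde q_r\ge1$ for each $r\in S$, so these singletons enter in the first round. Then $q^{(1)}\ge\tilde q$ on $S$, and the star $\{S\}$ enters in the second round.

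It remains to verify (3) for monotone $f$ with values in $[-1,1]$. The discrete derivative $\sum_{S\ni r}b_S\phi_{S\setminus r}$ has constant sign, modulus at most one, and mean $b_{\{r\}}$. For $1<p\le2$, estimate (1) gives
$$I_r\le(p-1)^{-\ell}|b_{\{r\}}|^{2/p}\le(p-1)^{-\ell}d^{1-1/p}\big(1/d+b_{\{r\}}^2\big).$$
Since $p$ may be arbitrarily close to one, (3) follows.

**(b)** If $|S|<\ell$, then $N'd^{-|S|}\ge1$ and $S$ enters in the first round. If $|S|=\ell$, then some $r\in S$ has $q_r^\star\ge N^{-1/\ell}d^{-\epsilon/8}$. The star of all sets of size at most $\ell$ containing $r$ is affordable in the first round, because
$$N'\,d^{-\gamma}q_r^\star\,d^{-(\ell-1)}\ge d^{\epsilon/2}.\qquad∎$$

## B Proofs of propositions

Assumption 2 gives $\max_i|y_i|\prec1$. Hence $\|\beta\|^2$, $\beta^\top K\beta$ and $\|K\beta\|^2$ are all $\lesssim\|y\|^2\prec n$.

### B.1 Proof of Proposition 9

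Write $B=\Psi\Psi^\top$, where $\Psi$ has entries $\sqrt{\mu_S}\,\phi_S(x^{(i)})$ for $S\ni r$. Put
$$W=\Psi^\top G\Psi,\qquad\xi=\Psi^\top Gy,\qquad\theta=\Psi^\top\beta.$$
Multiplying $(G^{-1}+\Psi\Psi^\top)\beta=y$ by $\Psi^\top G$ gives $(I+W)\theta=\xi$. The resolvent identity then yields
$$n\Delta_r=y^\top GB\beta=\xi^\top(I+W)^{-1}\xi=\theta^\top(I+W)\theta.\tag{11}$$

**Step 1: comparing $W$ with $\Psi^\top\Psi$.** Clearly $W\preceq\Psi^\top\Psi/\lambda$. For the reverse bound, let $\chi_i=x_r^{(i)}$ and $D=\operatorname{Diag}(\chi)$. Then $B=DB_0D$, and the pair $(A,B_0)$ is independent of $\chi$. The matrices
$$H=A(A+\rho I)^{-1},\qquad H_0=B_0(B_0+\rho I)^{-1}$$
have norm at most one and diagonal entries at most $g(1)/\rho$. The Rademacher series
$$H^{1/2}DH_0^{1/2}=\sum_i\chi_i\,(H^{1/2}e_i)(H_0^{1/2}e_i)^\top$$
therefore has variance parameter at most $g(1)/\rho$. By Fact 1 in Appendix C, its squared norm is at most $1/2$ w.o.p.

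Since $\Psi(\rho I+\Psi^\top\Psi)^{-1}\Psi^\top=DH_0D$, this means that $\Psi^\top H\Psi\preceq\frac12(\rho I+\Psi^\top\Psi)$. Moreover, $G\succeq(A+\rho I)^{-1}=(I-H)/\rho$. Hence
$$I+W\succeq\tfrac12I+\tfrac1{2\rho}\Psi^\top\Psi.$$
By (11), the quantities $n\Delta_r$ and
$$\theta^\top(I+\Psi^\top\Psi)\theta=\beta^\top B\beta+\|B\beta\|^2$$
agree up to a factor $O(\rho)$ w.o.p.

**Step 2: comparing $B$ with $M_r$.** Write $M_r$ also for the matrix $M_r(X,X)$. Differentiation gives $x_r^{(i)}\partial_r\hat f(x^{(i)})=(M_r\beta)_i$. Thus
$$n(u_r+v_r)=\beta^\top M_r\beta+\|M_r\beta\|^2.$$
Let $\nu_S^0=\mu_S\mathbf 1\{r\in S\}$, and let $Q$ be the form of Lemma 12, evaluated at $\beta$. By that lemma and Step 1, up to powers of $\rho$, we may replace $n\Delta_r$ by $Q(\nu^0)$ and $n(u_r+v_r)$ by $Q(\nu^0+\nu_r)$. Lemma 4 gives
$$Q(\nu^0)\le Q(\nu^0+\nu_r)\le2Q(\nu^0)+2\pi_r^2Q(\mu'').$$

It remains to show that $Q(\mu'')\prec n$. By (4), the sets with $|S|\le m$ contribute at most a constant times
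$$Q(\mu)\prec\beta^\top K\beta+\|K\beta\|^2\prec n.$$
The other sets contribute at most $2\beta^\top J\beta$, where $J$ is the kernel matrix with coefficients $\mu_S''\mathbf 1\{|S|>m\}$. Lemma 12 gives $\|J\|\prec1$, which completes the proof. ∎

### B.2 Proof of Proposition 10

We keep the notation of B.1.

**Upper bound.** By (11), $\sqrt{\Delta_r}$ is a seminorm in $y$. Let $h$ be the projection of $f$ onto the sets $S\ni r$ with $|S|\le m$ and $n\pi^S\ge1$. Split $y=h(X)+(y-h(X))$.

The first part contributes at most $h(X)^\top Gh(X)/n\prec\|h\|^2$. The second contributes at most $\|\Psi^\top G(y-h(X))\|^2/n$. By (1), the function $f-h$ satisfies Assumption 2. Apply Lemma 13 to this target with $P=(\sqrt{\mu_S}\phi_S)_{S\ni r}$, for which $\|P(x)\|^2\le g'(1)\pi_r$. The second contribution is then
$$\prec\pi_r+n\sum_{S\ni r}\mu_S\langle f-h,\phi_S\rangle^2.$$
By (4), the sets with $|S|>m$ add only $O(d^{-2})$, which is $O(\pi_r)$. With Proposition 9, we obtain
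$$u_r+v_r\prec\pi_r+\sum_{S\ni r,\,|S|\le m}b_S^2\min\{1,n\pi^S\}.\tag{12}$$

**Normalization.** Summing (12) gives $\sum_r(u_r+v_r)\prec1+m$. Since $d\epsilon_{\rm s}=d^\gamma$, both denominators in the update are $(1+o(1))d^\gamma$ w.o.p., and $\sum_r|\pi_r'-1/d|\prec d^{-\gamma}$. Hence, w.o.p., $\pi'$ is admissible and
$$\pi_r'\asymp1/d+d^{-\gamma}(u_r+v_r).\tag{13}$$
Together with (12), this proves (5).

**Lower bound.** Now let $h=f_{\mathcal S}$, so that $n\|h\|^2\ge d^\gamma$. Let $c_S=b_S/\sqrt{\mu_S}$ on $\mathcal S$ and $c_S=0$ elsewhere, so that $\Psi c=h(X)$. By (11) and the Cauchy–Schwarz inequality,
$$n\Delta_r\ge\frac{(c^\top\xi)^2}{c^\top(I+W)c}=\frac{(h(X)^\top Gy)^2}{\|c\|^2+h(X)^\top Gh(X)}.$$
By Lemma 13 with $P=h$, the quantity $h(X)^\top Gy$ differs from $n\bar g\|h\|^2$ by $\prec\sqrt n\|h\|$. It is therefore $\gtrsim n\|h\|^2$ w.o.p. By (1) and (4), the denominator is $\prec\|h\|^2(1/\min_{\mathcal S}\pi^S+n)$. Thus
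$$\|h\|^2\min\{1,n\min_{\mathcal S}\pi^S\}\prec\Delta_r.$$
Proposition 9 and (13) now give (6). ∎

### B.3 Proof of Proposition 11

Here let $\Lambda=\operatorname{Diag}(\mu)$ and $\psi(x)=(\sqrt{\mu_S}\phi_S(x))_{S\subseteq[d]}$. Let $\Psi$ have rows $\psi(x^{(i)})$, and put $R=(\lambda I+\Psi^\top\Psi)^{-1}$. The Fourier coefficients of $\hat f$ form the vector $\hat b=\Lambda^{1/2}R\Psi^\top y$.

**Mean.** We have $\mathbb E\hat b=\Lambda^{1/2}(I-\lambda\mathbb ER)\Lambda^{-1/2}b$. Multiply all inputs entrywise by a fixed sign vector $z$. This preserves their law and multiplies $R_{S,S'}$ by $\phi_S(z)\phi_{S'}(z)$. Hence $\mathbb ER$ is diagonal, and $\mathbb E\hat b_S=\zeta_Sb_S$ with $\zeta_S=1-\lambda\mathbb ER_{S,S}\in[0,1]$.

The inequality $I-\lambda R\preceq\Psi^\top\Psi/\lambda$ gives $\zeta_S\le n\mu_S/\lambda$. Lemma 12 gives, w.o.p.,
$$R\preceq\frac\rho\lambda(\rho I+\Psi^\top\Psi)^{-1}\preceq\frac{2\rho}\lambda(I+n\Lambda)^{-1}.\tag{14}$$
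Since $\lambda R\preceq I$ always holds, we conclude that $1-\zeta_S\lesssim\rho/(n\mu_S)$.

**Variance.** Let the subscript $-j$ denote deletion of sample $j$. The normal equations and the identity $y_j-\hat f(x^{(j)})=\lambda\beta_j$ give
$$\hat b-\hat b_{-j}=\lambda\beta_j\,\Lambda^{1/2}R_{-j}\,\psi(x^{(j)}).$$
Split $\psi$ into its parts of degree at most $m$ and above $m$. Let $Z_j$ and $Z_j'$ be the squared norms of their images under $\Lambda^{1/2}R_{-j}$, evaluated at $x^{(j)}$. Both are bounded by a constant.

By (4), $\mathbb EZ_j'\lesssim(nd)^{-2}$. Hypercontractivity in $x^{(j)}$, followed by (14) for $n-1$ samples, gives
$$Z_j\prec\operatorname{tr}\big[(\Lambda^{1/2}R_{-j}\Lambda^{1/2})^2\big]\prec\frac Vn,\qquad\text{where }V=\sum_S\mu_S\min\Big\{n\mu_S,\frac1{n\mu_S}\Big\}.$$
By Fact 3, for each $\epsilon>0$,
$$\mathbb E\|\hat b-\mathbb E\hat b\|^2\lesssim\mathbb E\Big[\|\beta\|^2\Big(\max_jZ_j+\sum_jZ_j'\Big)\Big]\lesssim d^\epsilon(V+d^{-2}).$$
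The exceptional events are negligible here because $\mathbb E\|\beta\|^4\lesssim n^2$.

Finally, we bound $V$, using $\sum_S\mu_S=g(1)$. By admissibility, the coordinates with $\pi_r>2/d$ have total weight at most $2d^{-\gamma/2}$. By (2), the sets that contain such a coordinate contribute $O(d^{-\gamma/2})$. Any other set has $n\mu_S\asymp d^{\kappa-|S|}$ if $|S|\le m$, and $n\mu_S\lesssim d^{-2}$ otherwise. Hence
$$V\lesssim d^{-\gamma/2}+d^{-\operatorname{dist}(\kappa,\mathbb Z)},$$
and the variance tends to zero. ∎

## C Technical lemmas

We use three standard inequalities.

**Fact 1** [18, Theorem 4.1.1]. For fixed $n\times n$ matrices $Z_i$ and independent uniform signs $\chi_i$,
$$\mathbb P\Big(\Big\|\sum_i\chi_iZ_i\Big\|\ge t\Big)\le2ne^{-t^2/(2v)},\qquad v=\max\Big\{\Big\|\sum_iZ_iZ_i^\top\Big\|,\Big\|\sum_iZ_i^\top Z_i\Big\|\Big\}.$$

**Fact 2** [18, Theorem 7.7.1]. Let $Z_i$ be independent centered symmetric matrices with $\|Z_i\|\le L$ and $\sum_i\mathbb EZ_i^2\preceq V$. Put $v=\|V\|$. For $t\ge\sqrt v+L/3$,
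$$\mathbb P\Big(\Big\|\sum_iZ_i\Big\|\ge t\Big)\le8\,\frac{\operatorname{tr}V}v\exp\Big(-\frac{t^2/2}{v+Lt/3}\Big).$$

**Fact 3.** Let $Z$ be a vector-valued function of $n$ independent samples, and let $Z_{-j}$ not depend on sample $j$. Then, for $p\ge2$,
$$\mathbb E\|Z-\mathbb EZ\|^2\le\sum_j\mathbb E\|Z-Z_{-j}\|^2,\qquad\|Z-\mathbb EZ\|_{L_p}\le C_p\sqrt n\max_j\|Z-Z_{-j}\|_{L_p}.$$
The first estimate is the Efron–Stein inequality [3, Theorem 3.1]. The second is Burkholder's inequality in Hilbert space [4], applied to the Doob martingale of $Z$.

The next lemma is a standard comparison of empirical and population covariances.

**Lemma 12.** *Let $\nu_S\ge0$ be deterministic, with $\sum_S\nu_S\le c$ for a constant $c$. Let $\Lambda=\operatorname{Diag}(\nu)$, let $\Psi$ have entries $\sqrt{\nu_S}\phi_S(x^{(i)})$, and let $J=\Psi\Psi^\top$. Then w.o.p.*
$$\tfrac12(\rho I+n\Lambda)\preceq\rho I+\Psi^\top\Psi\preceq2(\rho I+n\Lambda).$$
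*On this event $\|J\|\le2(\rho+n\max_S\nu_S)$. Moreover, for every $z\in\mathbb R^n$, the quantity $z^\top Jz+\|Jz\|^2$ is within a factor $2\rho$ of*
$$Q(\nu)=\sum_S(\nu_S+n\nu_S^2)\,\big(\phi_S(X)^\top z\big)^2.$$

*Proof.* Let $a_i$ be the $i$th row of $\Psi(\rho I+n\Lambda)^{-1/2}$, so that $\|a_i\|^2\le L:=c/\rho$. Apply Fact 2 to $Z_i=a_ia_i^\top-\mathbb Ea_ia_i^\top$, with $t=1/2$ and
$$V=L\big[n\Lambda(\rho I+n\Lambda)^{-1}+ee^\top\big],$$
where $e$ is any unit vector. We have $L\le v\le2L$ and $\operatorname{tr}V/v\le1+nL$. The failure probability is therefore $O(ne^{-c'\rho})$ for a constant $c'>0$. This proves the matrix inequalities and the bound on $\|J\|$. For the last claim, evaluate the quadratic forms at $\Psi^\top z$. ∎

**Lemma 13.** *Fix $r$, and let $G$ be as in Section 5.1. Let $P$ be a deterministic vector-valued function that is odd in $x_r$ and satisfies $\|P\|_{L_p}\le C_pa$ for every $p$. For any target satisfying Assumption 2,*
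$$\Big\|\sum_iP(x^{(i)})(Gy)_i-n\bar g\,\mathbb E[Pf]\Big\|\prec a\sqrt n,\qquad\text{where }\bar g=\mathbb EG_{11}\in\Big[\frac1{\lambda+g(1)},\frac1\lambda\Big].$$

*Proof.* The range of $\bar g$ follows from $1/(A_{11}+\lambda)\le G_{11}\le1/\lambda$.

Let $\chi_i=x_r^{(i)}$. Write $P(x^{(i)})=\chi_iP_i$ and $y_i=y_i^0+\chi_iy_i^1$, with the noise included in $y^0$. Then $(P_i)_i$, $y^0$, $y^1$ and $G$ are jointly independent of $\chi$. The sum equals
$$\sum_i\chi_iP_i(Gy^0)_i+\sum_{i\ne j}\chi_i\chi_jP_iG_{ij}y_j^1+Z,\qquad\text{where }Z=\sum_iG_{ii}P_iy_i^1.$$
The first two terms form a polynomial of degree two in $\chi$. Its conditional second moment is at most
$$\lambda^{-2}\max_i\|P_i\|^2\,\big(\|y^0\|^2+2\|y^1\|^2\big)\prec a^2n.$$
By (1), its norm is $\prec a\sqrt n$.

The matrix $G$ is unchanged when all inputs are multiplied by a common sign vector. Hence $\mathbb E[G_{ii}\mid x^{(i)}]=\bar g$, and $\mathbb EZ=n\bar g\,\mathbb E[Pf]$.

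Deleting sample $j$ replaces $G_{ii}$ by $G_{ii}-G_{ij}^2/G_{jj}$. Therefore
$$Z-Z_{-j}=\sum_i\frac{G_{ij}^2}{G_{jj}}P_iy_i^1,\qquad\text{and}\qquad\sum_i\frac{G_{ij}^2}{G_{jj}}=\frac{(G^2)_{jj}}{G_{jj}}\le\frac1\lambda.$$
Thus $\|Z-Z_{-j}\|\le\lambda^{-1}\max_i\|P_iy_i^1\|$, whose $L_p$ norm is at most $C_p'n^{1/p}a$. Fact 3 and Markov's inequality with large $p$ give $\|Z-\mathbb EZ\|\prec a\sqrt n$. ∎
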